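\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}[remark]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}

\title{On efficiency gains with two neural networks:\\
a tiny sample pays only for the latent dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a target distribution from $n_0$ target observations and $n_1\gg n_0$ biased auxiliary observations when both factors in Tukey's factorization are neural networks. The target is generated from an $r$-dimensional Gaussian by a bi-Lipschitz ReLU network, and the log-odds is another ReLU network. We show that the auxiliary distribution determines the target up to a shift of the latent mean, whatever the sizes of the networks. A two-step estimator then has squared Hellinger risk $(1+o(1))\,r/(8n_0)$, as if the only unknown were a Gaussian mean. At any fixed depth, this holds once $n_1$ exceeds $n_0^5$ by a factor polynomial in the dimension, the width and $\log n_0$. The constant $1/8$ and the exponent $5$ are optimal, and an exponential dependence on the depth is necessary. If either network model is dropped, the gain disappears. We also prove a nonparametric version: for a smooth target density in $d$ dimensions, a network odds model costs the target sample only $d$ parameters.
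\end{abstract}

\section{Introduction}

A small sample from a population of interest often comes with a very large sample from a biased version of that population. The two are linked by the odds of belonging to the large sample. Chen \cite{chen} compared two ways of using this link:
\begin{itemize}
\item \textbf{Inverse probability weighting (IPW)} learns the odds by classifying the two samples, and reweights the large one.
\item \textbf{Full likelihood (FL)} models both the target distribution and the odds, and therefore also the auxiliary distribution.
\end{itemize}
For an exponential family with conjugate log-linear odds, \cite{chen} showed that FL estimates at the auxiliary-sample rate every direction that the odds does not touch. Each odds coefficient removes one direction from this gain, even if its true value is zero. Section 7 of that paper proposes using neural networks for both models and leaves open whether this works efficiently.

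The parametric theory suggests that it should not. An odds network can approximate any tilt, so it appears to touch every direction. This raises a statistical question:
\begin{quote}
\emph{When the target and the odds are both neural networks, how many parameters must be learned from the tiny sample?}
\end{quote}
For ReLU networks, we show that the answer is the latent dimension of the generator.

\subsection{Motivating example: Gaussian-ReLU model}

Let $X|A=0\sim N(\mu,\sigma^2)$, where $A=0$ marks the target population, and let
$$
\log\frac{P(A=1|x)}{P(A=0|x)}=\alpha+\beta x+\sum_{j=1}^k c_j(x-t_j)_+ ,
$$
with distinct $t_j$ and nonzero $c_j$. A logistic fit must learn $2k+1$ parameters besides the intercept, and its accuracy is limited by $n_0$. The auxiliary log-density, however, is a chain of parabolic arcs. Their curvature gives $\sigma^2$, their corners give every $t_j$ and $c_j$, and the first arc gives $\mu/\sigma^2+\beta$. For every $k$, only one number is left to the target sample.

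Now replace the Gaussian by a deep generative model. Both networks create corners, the generator also creates jumps, and the number of cells can be exponential in the dimension. On any one cell, the odds can imitate every change in the local mean and the local mass of the target. We will show that these local ambiguities fit together in only an $r$-dimensional family of ways, and that this remains true, approximately, when the auxiliary distribution is estimated.

\subsection{Related work and main contributions}

\emph{Related work.}
Density ratio models go back to case-control studies \cite{anderson,prentice}, and they have been used to assist a small sample with a large one \cite{fithian}. When $n_1/n_0\to\infty$, Zhang and Chen \cite{zhangchen} showed that one can do as well as if the auxiliary distribution were known. There, as in \cite{chen}, the small sample pays for every parameter of the odds. Neural density ratio estimators are analyzed in \cite{xu} and are used to debias generative models in \cite{choi}. Freezing a generator and changing its latent distribution is a known practical device \cite{minegan,tan}. Our results identify a setting in which it is minimax optimal, provided that the generator is fitted together with an odds network.

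Piecewise affine generators are identifiable from unbiased data \cite{kivva,wu}. Buchholz and Sch\"olkopf \cite{buchholz} pointed out that such population results can be fragile, and used the rigidity estimate of \cite{fjm} to obtain robust results for nearly isometric generators. Our argument also rests on the rigidity of local isometries, a principle that goes back to Liouville. Kontonis, Tzamos and Zampetakis \cite{ktz} estimate a single Gaussian under unknown truncation by combining a VC bound with anti-concentration of quadratics. The first two steps in the proof of Theorem~\ref{thm::stab} adapt that idea. We do not know of an earlier risk bound for a deep generative target under unknown network odds in which the cost to the target sample is free of the network sizes.

\medskip\noindent\emph{Main contributions.}
\begin{itemize}
\item We show that the set of targets compatible with the auxiliary distribution is an $r$-dimensional exponential family, even if the latent density is unknown (Proposition~\ref{prop::id}).
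\item For a Gaussian latent variable, we prove a quantitative version whose constants are polynomial in the dimension (Theorem~\ref{thm::stab}).
\item We construct an estimator with risk $(1+o(1))\,r/(8n_0)$ and give a finite-sample bound for it (Theorem~\ref{thm::main}).
\item We prove that this constant is optimal, that of order $n_0^5$ auxiliary observations are necessary with a factor exponential in the depth, and that both models are needed (Theorem~\ref{thm::lower}).
\item For a nonparametric smooth target, we estimate the odds network up to an affine function without any target data, and obtain the leading risk $d/(8n_0)$ (Theorem~\ref{thm::np}).
\end{itemize}

\section{Background and problem setup}

Let $X\in\R^d$. Write $P$ for the target distribution (the law of $X|A=0$) and $Q$ for the auxiliary distribution (the law of $X|A=1$). We condition on the labels, so the data are independent samples of size $n_0\ge1$ from $P$ and $n_1\ge4$ from $Q$. Tukey's factorization says that $dQ/dP$ is proportional to the odds. Thus
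$$
g=\log\frac{dQ}{dP}
$$
is the log-odds up to an additive constant. Our loss is the squared Hellinger distance $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\gamma$ and $\phi$ for the standard Gaussian measure and density on $\R^r$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{The neural full-likelihood model}

A \emph{network} is a feedforward ReLU network with at most $L\ge1$ hidden layers, each with at most $W\ge\max(4d,16)$ units. Its weights are unrestricted. Apart from finitely many points, every line in the input space splits into at most
$$
m=(W+1)^L
$$
intervals on which the set of active units is constant, because each layer cuts each interval into at most $W+1$ parts. Jacobians of networks are computed by the chain rule with $\mathrm{ReLU}'(0)=0$. They agree with the true Jacobians almost everywhere.

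\medskip\noindent{\bf Assumptions.}
\begin{itemize}
\item[\bf (A1)] $P$ is the law of $G(Z)$ with $Z\sim N(0,I_r)$. The generator $G:\R^r\to\R^d$ has an encoder $F:\R^d\to\R^r$ with $F(G(z))=z$, and both are $\kappa$-Lipschitz networks.
\item[\bf (A2)] The function $g$ is a network.
\item[\bf (A3)] $P(dP/dQ>K)\le\tau$ for some $K\ge1$ and $\tau\ge0$.
\end{itemize}

With $r=d$, (A1) covers Gaussians, invertible leaky-ReLU networks and additive coupling flows with ReLU layers. With $r<d$, the target lives on an unknown piecewise linear manifold. Assumption (A3) is an overlap condition, and $\tau=0$ means that the IPW weights are bounded. Unbounded weights are allowed. For example, if $g\circ G$ is $\lambda$-Lipschitz, Gaussian concentration gives (A3) with $\tau=1/n_1$ and $\log K=\lambda^2/2+\lambda\sqrt{2\log n_1}$.

Let $\Theta$ be the set of triples $\theta=(G,F,g)$ that satisfy (A1-2), and let $P_\theta,Q_\theta$ be the corresponding distributions. For $b\in\R^r$, let $P_{\theta,b}$ be the law of $G(Z+b)$. Then
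\begin{equation}
\frac{dP_{\theta,b}}{dP_\theta}(x)=\exp\left(b^TF(x)-|b|^2/2\right).
\label{eq::shift}
\end{equation}

\section{The geometry of the neural full-likelihood model}

\subsection{The unidentifiable set}

The exponent in \eqref{eq::shift} is piecewise affine, so a wider odds network can absorb it. The auxiliary distribution therefore cannot determine the latent mean. Our first result says that it determines everything else. Here piecewise affine means continuous with finitely many polyhedral pieces, which covers ReLU networks of all sizes.

\begin{proposition}[The unidentifiable set]
\label{prop::id}
Let $G,G':\R^r\to\R^d$ be injective and piecewise affine. Let $P$ and $P'$ be the images under these maps of latent densities $e^{-U}$ and $e^{-U'}$, where $U,U'\in C^2(\R^r)$ and $\nabla^2U$ is positive definite everywhere. If $e^g\,dP=e^{g'}dP'$ for piecewise affine functions $g$ and $g'$, then there is $b\in\R^r$ such that
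$$
dP'(x)\propto\exp\left(b^TG^{-1}(x)\right)dP(x).
$$
\end{proposition}

In the Gaussian-logistic model of \cite{chen}, the variance is protected because a linear tilt has no curvature. A ReLU tilt has no curvature almost everywhere. The protected object is now the Hessian of the log-density on each cell, which defines a metric on the support of the data. That metric determines the generator up to an affine change of the latent coordinates.

\subsection{Stability}

Networks can approximate quadratics, so Proposition~\ref{prop::id} alone says nothing about finite samples. To quantify it, we need a distance in which $Q$ can be estimated. With respect to $r$-dimensional Hausdorff measure, $Q_\theta$ has the density
$$
q_\theta(x)=I\{G(F(x))=x\}\,\frac{\phi(F(x))\,e^{g(x)}}{J_G(F(x))},\qquad J_G=\det(\nabla G^T\nabla G)^{1/2}.
$$
We set $q_\theta=0$ wherever the denominator vanishes. Let $\mathcal B$ be the class of sets $\{q_{\theta'}>tq_\theta\}$ with $\theta,\theta'\in\Theta$ and $t>0$, and define
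\begin{equation}
D(Q,Q')=\sup_{B\in\mathcal B}\left|\sqrt{Q(B)}-\sqrt{Q'(B)}\right|\ \le\ \sqrt2\,h(Q,Q').
\label{eq::D}
\end{equation}
The VC dimension $V$ of $\mathcal B$ is bounded by a fixed polynomial in $W$ and $L$, and $V\le Cm$ when $d=1$ (Appendix~\ref{sec::tools}). Set $M=4m$ if $d=1$, and $M=4m^2$ otherwise.

\begin{theorem}[Stability of the unidentifiable set]
\label{thm::stab}
Let $\theta,\theta'\in\Theta$, where $\theta$ satisfies (A3), and suppose that $D(Q_\theta,Q_{\theta'})\le\epsilon$ for some $\epsilon>0$. Put
$$
\delta=\min\left\{1,\ (Kr^2M^4\epsilon^2)^{1/5}+\tau\right\},\qquad \Delta=r\kappa^4\,\delta\log(e/\delta).
$$
Then, with $X\sim P_\theta$ and $b=\E F'(X)$,
$$
h^2(P_\theta,P_{\theta',b})\le C\Delta,\qquad \E|F'(X)-b|^2\le r+C\Delta .
$$
\end{theorem}

The theorem needs no genericity, no minimality of the architecture and no lower bound on the size of the cells. The two generators may even have different ranges.

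The mechanism is easiest to see when $r=d$. Let $u=F'\circ G$ be the map between the two latent spaces, and let $H=\nabla u^T\nabla u-I$ measure its failure to be a local isometry. In latent coordinates, $-H$ is the Hessian of $\log(q_{\theta'}/q_\theta)$ on each cell, whatever the odds networks are. A line meets at most $M$ cells, and this forces $H$ to be small outside a small set. The change of variables formula and the Gaussian Poincar\'e inequality give
$$
{\sf KL}(P_\theta\|P_{\theta',b})\le\tfrac12\E\left[\tr H-\log\det(I+H)\right],
$$
which turns the local information into a global bound. A similar trace and log-determinant expression appears in transport proofs of Gaussian inequalities \cite{talagrand}. Our proof uses a Hellinger version that tolerates unequal supports.

\section{Efficiency gain for the neural full-likelihood model}

\subsection{A two-step estimator}

The full likelihood has an auxiliary factor, which selects an unidentifiable set, and a target factor, which selects a point of that set. We make these two selections in turn. The auxiliary factor is unbounded when the weights are unrestricted, so we replace its maximization by a minimum distance fit in the manner of Yatracos \cite{yatracos}.
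\begin{enumerate}
\item Fit both networks to the auxiliary sample. With $\mathbb Q$ denoting its empirical distribution, choose $\hat\theta=(\hat G,\hat F,\hat g)\in\Theta$ to minimize $D(Q_\theta,\mathbb Q)$ up to an error of $1/n_1$.
\item Encode the target sample and average the codes:
$$
\hat b=\frac1{n_0}\sum_{i:A_i=0}\hat F(X_i),\qquad \hat P=P_{\hat\theta,\hat b}.
$$
\end{enumerate}
Step 2 maximizes the target likelihood within the family \eqref{eq::shift}. The estimator uses $r,W,L$ and $\kappa$, but not $K$ or $\tau$.

\begin{theorem}[Efficiency gain with two networks]
\label{thm::main}
Under (A1-3), for all $n_0$ and $n_1$,
$$
\sqrt{\E\,h^2(P,\hat P)}\le\sqrt{\frac r{8n_0}}+C\sqrt{\Delta_n},\qquad
\Delta_n=r\kappa^4\left[\left(\frac{Kr^2M^4V\log n_1}{n_1}\right)^{1/5}+\tau\right]\log n_1 .
$$
If $r$ is fixed, $n_0\to\infty$ and $n_0\Delta_n\to0$, then $8n_0h^2(P,\hat P)\xrightarrow{d}\chi^2_r$, even if the networks change with the sample sizes.
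\end{theorem}

For bounded weights ($\tau=0$), the risk is at most $(1+o(1))\,r/(8n_0)$ as soon as
\begin{equation}
\frac{n_1}{\log^6n_1}\gg n_0^5\,\kappa^{20}Kr^2M^4V .
\label{eq::threshold}
\end{equation}
At a fixed depth, the right side is polynomial in all other quantities. Both networks may therefore have far more parameters than there are target observations. When $n_0$ is fixed, the family $\{P_{\hat\theta,b}:b\in\R^r\}$ still comes arbitrarily close to $P$ as $n_1\to\infty$. This extends the consistency form of the full efficiency gain in \cite{chen} to deep models.

\begin{remark}[Other fitting methods and odds models]
Theorem~\ref{thm::stab} is deterministic. By \eqref{eq::D}, step 1 can be replaced by any method that uses only the auxiliary sample and returns a member of $\Theta$ with a small Hellinger error for $Q$. The proof also does not use the continuity of $g$. It applies to any class of log-odds with at most $m$ affine pieces along each line, such as sums of decision trees.
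\end{remark}

\subsection{Lower bounds}

Let $R(n_0,n_1)$ be the minimax risk for estimating $P$ under the loss $h^2$, over all pairs $(P,Q)$ that satisfy (A1-3) with $\tau=0$.

\begin{theorem}[Optimality]
\label{thm::lower}
Let $1\le r\le d$, $\kappa\ge2$, $K\ge2$ and $k=\lfloor W/8\rfloor$.
\begin{itemize}
\item[(a)] $\displaystyle\liminf_{n_0\to\infty}\ \inf_{n_1}\ n_0R(n_0,n_1)\ge r/8$.
\item[(b)] For all $n_0$ and $n_1$,
$$
R(n_0,n_1)\ge c\min\left\{1,\ \frac k{n_0},\ \left(\frac{k^{4L+1}}{n_1}\right)^{1/5}\right\}.
$$
\item[(c)] If either (A1) or (A2) is dropped, the minimax risk is at least $c\min\{1,k/n_0\}$ for every $n_1$.
\end{itemize}
\end{theorem}

Part (a) and Theorem~\ref{thm::main} show that, for fixed $r$ and $n_0\to\infty$, we have $R\sim r/(8n_0)$ under \eqref{eq::threshold}. By part (b), when $Cr\le k\le n_0$, a risk below $r/n_0$ requires $n_1\ge c(n_0/r)^5k^{4L+1}$. So both the fifth power and an exponential dependence on the depth are necessary. In particular, the remainder cannot have the parametric order $1/n_1$ uniformly over the model. Part (c) applies to every method that relies on the odds model alone, including IPW.

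\begin{example}[One hidden layer]
Let $d=L=1$, fix $\kappa,K\ge2$, and suppose that $n_0\ge W$. If $n_1\le n_0^5$, then $R\ge cW/n_0$, so the target sample pays for the whole network. If $n_1\ge n_0^5$, the upper and lower bounds agree up to a logarithmic factor:
$$
c\left(\frac1{n_0}+\frac W{n_1^{1/5}}\right)\le R\le C_{\kappa,K}\left(\frac1{n_0}+\frac{W\log^{6/5}n_1}{n_1^{1/5}}\right).
$$
To see where the exponent comes from, change the slope of the generator on an interval of length $\ell$. This moves $P$ by about $\ell$ in $h^2$. The odds can cancel the change in the log-density except for a quadratic term of height $\ell^2$, so $Q$ moves by only about $\ell^5$.
\end{example}

\section{Efficiency gain for a nonparametric target}

The error of the reweighted density estimator in \cite[Theorem 5]{chen} includes the error of the fitted odds. For a regular logistic model with $k$ parameters, that error is of order $\sqrt{k/n_0}$. We now show that smoothness of the target is enough to replace $k$ by $d$ for network odds. Let $\X=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(\X)$. We assume the following.
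\begin{itemize}
\item[\bf (P)] $P$ has a density $p\in C^2(\X)$ with $1/\kappa\le p\le\kappa$, $|\nabla p|\le\kappa$ and $|\nabla^2p|\le\kappa$.
\item[\bf (O)] The function $g$ is a network that is $\kappa$-Lipschitz and bounded in absolute value by $\kappa$ on $\X$.
\end{itemize}
For $x\in\X_y=\{x:x\pm y\in\X\}$, write $\square_yf(x)=f(x+y)-2f(x)+f(x-y)$. Let $\mathcal B'$ be the class of sets
$$
\big(\{x\in\X_y:\square_y(g_1-g_2)(x)>s\}+y'\big)\cap\{g_3\le s'\},
$$
where $g_1,g_2,g_3$ are networks, $y,y'\in\R^d$ and $s,s'\in\R$. Its VC dimension $V'$ is polynomial in $W$ and $L$. Define $D'$ as in \eqref{eq::D}, with $\mathcal B'$ in place of $\mathcal B$. Split the auxiliary sample into two halves and proceed as follows.
\begin{enumerate}
\item Among the pairs $(p',g')$ that satisfy (P), (O) and $\int p'e^{g'}=1$, minimize the $D'$-distance from $p'e^{g'}$ to the empirical distribution of the first half, up to an error of $1/n_1$. Call the result $(\tilde p,\hat g)$.
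\item Divide $\X$ into $\lceil n_1^{1/(d+4)}\rceil^d$ equal cubes. From the second half, weighted by $e^{-\hat g}$, form the projection density estimator onto the functions that are affine on each cube. Clip it to $[e^{-2\kappa}/\kappa,\ \kappa e^{2\kappa}]$ and call it $\hat\pi$.
\item Fit the family $\hat p_b(x)\propto\hat\pi(x)e^{b^Tx}$ to the target sample by maximum likelihood over $|b|\le b_{\max}$, where $b_{\max}$ is a large enough constant depending on $(d,\kappa)$. Let $\hat P$ be the fitted distribution.
\end{enumerate}

\begin{theorem}[Efficiency gain for a smooth target]
\label{thm::np}
Assume (P) and (O), and let $\rho^2=(m^4V'\log n_1/n_1)^{2/5}\log n_1$. Then
$$
\E\inf_{a\ \mathrm{affine}}\|g-\hat g-a\|^2\le C\rho^2,\qquad
\sqrt{\E\,h^2(P,\hat P)}\le\sqrt{\frac d{8n_0}}+C\left(\frac1{n_0}+n_1^{-2/(d+4)}+\rho\right),
$$
where $C$ depends only on $d$ and $\kappa$.
\end{theorem}

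The leading term is the asymptotic risk of a regular model with $d$ parameters. The model contains such a family that the auxiliary sample cannot see, namely $p\propto e^{b^Tx}$ with $b$ small and $Q$ uniform, when $\kappa>1$. The term $n_1^{-2/(d+4)}$ is the usual nonparametric rate, which is present even when $P=Q$. The size of the network enters only through $\rho$, which does not involve $n_0$. For a fixed architecture and $d\ge7$, $\rho$ is of smaller order than the nonparametric term.

\section{Discussion}

\subsection{The cost of a flexible odds model}

In a conjugate exponential family, each additional odds coefficient costs the target sample one parameter. Our results show that the cost comes from the directions that the target model and the odds model share. A ReLU odds network shares only $r$ directions with a ReLU generator, and only $d$ directions with the class of smooth densities. Further flexibility is paid for with auxiliary observations. Theorem~\ref{thm::lower} shows that this price is high, especially for deep odds networks.

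\subsection{Limitations}

The results are statistical. We do not claim that the minimum distance fits can be computed in polynomial time, or that gradient training finds them. They also rely on the log-odds being piecewise affine, since an odds model with free quadratic terms would confound even a Gaussian variance. For $d=1$, our upper and lower bounds on the necessary $n_1$ are both $n_0^5W^{4L}$, up to factors $C^L\mathrm{poly}(W,L,\log n_0)$. For $d\ge2$, the upper bound has $W^{8L}$ in place of $W^{4L}$. We have not optimized the powers of $r$ and $\kappa$, and we do not claim that $\rho$ in Theorem~\ref{thm::np} is optimal.

\appendix
\section{Proofs}

\subsection{Standard tools}
\label{sec::tools}

We use the following known results.
\begin{itemize}
\item[\bf (F1)] Suppose that a class of sets has $k$ real parameters, and that membership can be decided by $t$ arithmetic operations, comparisons and evaluations of $\exp$. Then its VC dimension is at most $Ck^2t^2$ \cite[Theorem 8.14]{anthony}.
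\item[\bf (F2)] Let $\mathbb Q$ be the empirical distribution of $n$ draws from $Q$. For a class of VC dimension $V$, the probability that some set $B$ in the class has $|\mathbb Q(B)-Q(B)|>t\sqrt{\max\{\mathbb Q(B),Q(B)\}}$ is at most $8(2n+1)^Ve^{-nt^2/4}$ \cite[Theorem 5.1]{bbl}.
\item[\bf (F3)] For $Z\sim\gamma$, every Lipschitz map $u$ satisfies $\E|u(Z)-\E u(Z)|^2\le\E|\nabla u(Z)|^2$. Every quadratic polynomial $f$ satisfies $\E f(Z)^4\le81(\E f(Z)^2)^2$. These are the Poincar\'e inequality and hypercontractivity \cite{bogachev}.
\item[\bf (F4)] Consider models indexed by $\omega\in\{0,1\}^k$ with $h^2(P_\omega,P_{\omega'})\ge\alpha\sum_j|\omega_j-\omega_j'|$. If the laws of the data at neighboring vertices are within $1/2$ in total variation, the minimax risk is at least $\alpha k/16$. This is Assouad's lemma \cite[Theorem 2.12]{tsybakov}, combined with the triangle inequality.
\item[\bf (F5)] For $f\in L^2(\X)$, we have $\inf_{a\ \mathrm{affine}}\|f-a\|\le C_d\sup_y\|\square_yf\|_{L^2(\X_y)}$. This is Whitney's inequality \cite{dekel}.
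\end{itemize}

The networks, their Jacobians and the determinant in $q_\theta^2$ can be evaluated with a number of operations polynomial in $W$ and $L$. Hence (F1) gives the stated bounds on $V$ and $V'$. When $d=1$, $\log q_\theta$ is piecewise quadratic with at most $3m$ pieces. Each set in $\mathcal B$ is then a union of at most $Cm$ intervals and points, so $V\le Cm$.

Since $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max(a,b)}$, integrating (F2) gives
\begin{equation}
\E D(\mathbb Q,Q)^2\le CV\log n_1/n_1 ,
\label{eq::vc}
\end{equation}
and likewise for $D'$ and $V'$. As usual, all near-minimizers are understood to be chosen measurably.

\subsection{Proof of Proposition \ref{prop::id}}

\begin{proof}
The measures $P$ and $P'$ are equivalent. Their supports $G(\R^r)$ and $G'(\R^r)$, which are finite unions of closed polyhedra, therefore coincide. So $u=G'^{-1}\circ G$ is a piecewise affine bijection of $\R^r$. By change of variables, for almost every $z$,
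\begin{equation}
\log\frac{dP'}{dP}(G(z))=U(z)-U'(u(z))+\log|\det\nabla u(z)|=(g-g')(G(z)).
\label{eq::id}
\end{equation}
The right side has zero Hessian almost everywhere. By continuity, on each closed cell where $u$ has a constant Jacobian $B$,
$$
B^T\nabla^2U'(u(z))B=\nabla^2U(z).
$$

Take two cells that share a facet, with Jacobians $B_-$ and $B_+$, and take $z$ in the relative interior of that facet. The matrix $B_-^{-1}B_+$ fixes every vector parallel to the facet, because $u$ is continuous. By the last display, it also preserves the inner product given by $\nabla^2U(z)$. It is therefore the identity or a reflection. A reflection would make $u$ fold one side of the facet onto the other, which contradicts injectivity. Hence $B_-=B_+$.

Any two cells are joined by a chain of cells sharing facets, so $u$ is affine. Now $U-U'\circ u$ is $C^2$ with zero Hessian, so it is affine too. The claim follows from \eqref{eq::id}.
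\end{proof}

\subsection{Proof of Theorem \ref{thm::stab}}

\begin{proof}
Let
$$
u=F'\circ G,\qquad H=\nabla u^T\nabla u-I,\qquad S=\{z:G'(u(z))=G(z)\}.
$$
The map $u$ is $\kappa^2$-Lipschitz on $\R^r$, so $\tr H\le r\kappa^4$ almost everywhere. The set $S$ is a finite union of polyhedra, and $z\in S$ exactly when $G(z)$ lies in the range of $G'$. On $S$, the map $u$ has the Lipschitz inverse $F\circ G'$, and $J_G(z)=J_{G'}(u(z))|\det\nabla u(z)|$ almost everywhere.

It follows that, at $x=G(z)$ for almost every $z\in S$, the log-ratio of the densities of $P_{\theta',b}$ and $P_\theta$ is
$$
\Lambda_b(z)=\tfrac12\left(|z|^2-|u(z)-b|^2+\log\det(I+H(z))\right).
$$
Similarly, $\Lambda(z)=\log(q_{\theta'}/q_\theta)(G(z))$ equals $\Lambda_0(z)+(g'-g)(G(z))$ almost everywhere on $S$. Off $S$, both log-ratios are $-\infty$.

{\bf Step 1: the auxiliary log-ratio is small.}
Let $0<\eta\le1$. The sets $B_+=\{q_{\theta'}>e^\eta q_\theta\}$ and $B_-=\{q_\theta>e^\eta q_{\theta'}\}$ belong to $\mathcal B$. They satisfy $Q_{\theta'}(B_+)\ge e^\eta Q_\theta(B_+)$ and $Q_{\theta'}(B_-)\le e^{-\eta}Q_\theta(B_-)$. The definition of $D$ gives
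$$
Q_\theta(B_+)+Q_\theta(B_-)\le\frac{\epsilon^2}{(e^{\eta/2}-1)^2}+\frac{\epsilon^2}{(1-e^{-\eta/2})^2}\le\frac{11\epsilon^2}{\eta^2}.
$$
By (A3), $P_\theta(B)\le KQ_\theta(B)+\tau$ for every $B$. Therefore
\begin{equation}
\gamma(|\Lambda|>\eta)\le11K\epsilon^2/\eta^2+\tau .
\label{eq::weak}
\end{equation}

{\bf Step 2: curvature along lines.}
Fix a unit vector $v$. A line $t\mapsto y+tv$ splits into at most $m$ intervals on which the active units of $G$ are constant. Each is mapped into a line, which $F'$, $g$ and $g'$ together cut into at most $3m$ parts. We obtain at most $3m^2$ intervals on which $\nabla u$ is constant and $u$, $g\circ G$ and $g'\circ G$ are affine. If $d=1$, then $G$ is monotone and there are at most $4m$ intervals. In both cases their number is at most $M$.

On each such interval, the above expression for $\Lambda$ on $S$ is a quadratic in $t$ with second derivative $-v^THv$. A quadratic whose second derivative exceeds $s$ in absolute value lies in $[-\eta,\eta]$ on a set of length at most $4\sqrt{\eta/s}$. The conditional density of $\gamma$ on each line is less than $1/2$. Integrating over parallel lines and using \eqref{eq::weak}, we get
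\begin{equation}
\gamma(|v^THv|>s)\le2M\sqrt{\eta/s}+11K\epsilon^2/\eta^2+\tau\qquad(s>0).
\label{eq::line}
\end{equation}

{\bf Step 3: averaging over directions.}
Let $H_0$ be a fixed symmetric matrix and let $\xi\sim N(0,I_r)$. Then $\E(\xi^TH_0\xi)^2\ge2|H_0|^2$. By (F3) and the Paley--Zygmund inequality, $|\xi^TH_0\xi|\ge|H_0|$ with probability at least $1/324$. By Markov's inequality, $|\xi|^2>648r$ with probability at most $1/648$. Thus $v=\xi/|\xi|$ satisfies $|v^TH_0v|\ge|H_0|/(648r)$ with probability at least $1/648$. Fubini's theorem and \eqref{eq::line} now give
$$
\gamma(|H|>s)\le C\left(M\sqrt{r\eta/s}+K\epsilon^2/\eta^2+\tau\right).
$$
Suppose that $\delta<1$, and let $\delta_0=(Kr^2M^4\epsilon^2)^{1/5}$. For $0<s\le1$, the choice $\eta=s^{1/5}\delta_0^2/(rM^2)\le1$ yields $\gamma(|H|>s)\le C\delta s^{-2/5}$. Also, \eqref{eq::weak} with $\eta=1$ gives $\gamma(S^c)\le11\delta$. Both bounds are trivial if $\delta=1$. With $T=S\cap\{|H|\le1/2\}$, integration over $s$ shows that
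\begin{equation}
\gamma(T^c)\le C\delta,\qquad \E\left[|H|\,I_T\right]\le C\delta .
\label{eq::good}
\end{equation}
Here and below, functions are evaluated at $Z\sim\gamma$.

{\bf Step 4: from local to global.}
We have $b=\E u$. By the Poincar\'e inequality,
\begin{equation}
\E|u-b|^2\le r+\E\tr H\le r+\E[I_T\tr H]+r\kappa^4\gamma(T^c).
\label{eq::poincare}
\end{equation}
Since $\tr H\le\sqrt r\,|H|$, \eqref{eq::good} proves the second claim of the theorem.

For the first claim, $1-h^2(P_\theta,P_{\theta',b})=\E[I_Se^{\Lambda_b/2}]\ge\E[I_T(1+\Lambda_b/2)]$. Using \eqref{eq::poincare} and $\E|Z|^2=r$, we obtain
\begin{align*}
h^2(P_\theta,P_{\theta',b})
&\le\gamma(T^c)+\tfrac14\E\left[I_T\left(|u-b|^2-|Z|^2-\log\det(I+H)\right)\right]\\
&\le(1+r\kappa^4)\gamma(T^c)+\tfrac14\E\left[I_T\left(\tr H-\log\det(I+H)\right)\right]+\tfrac14\E\left[I_{T^c}|Z|^2\right].
\end{align*}
Because $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the middle term is at most $\E[I_T|H|^2]\le C\delta$. For the last term, let $t=\gamma(T^c)$, which we may take to be positive. Jensen's inequality and $\E e^{|Z|^2/4}=2^{r/2}$ give
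$$
\E\left[I_{T^c}|Z|^2\right]\le4t\log(2^{r/2}/t)\le Cr\,t\log(e/t).
$$
The function $t\log(e/t)$ is increasing on $(0,1]$, and $t\le\min(1,C\delta)$. All three terms are therefore at most $C\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm::main}}

\begin{proof}
The true parameter lies in $\Theta$, so the triangle inequality gives $D(Q,Q_{\hat\theta})\le\epsilon$ with $\epsilon=2D(\mathbb Q,Q)+1/n_1$. Condition on the auxiliary sample and apply Theorem~\ref{thm::stab} with $\theta'=\hat\theta$. Since $\epsilon\ge1/n_1$, we have $\log(e/\delta)\le C\log n_1$. By \eqref{eq::vc} and Jensen's inequality, $\E\Delta\le C\Delta_n$.

Conditionally, $\hat b$ is the average of $n_0$ independent vectors with mean $b$ and total variance at most $r+C\Delta$. Since $\hat G$ is injective,
\begin{equation}
h^2(P_{\hat\theta,b},P_{\hat\theta,\hat b})=1-e^{-|\hat b-b|^2/8}\le|\hat b-b|^2/8 .
\label{eq::gauss}
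\end{equation}
The triangle and Minkowski inequalities give
$$
\sqrt{\E h^2(P,\hat P)}\le\sqrt{C\Delta_n}+\sqrt{\frac{r+C\Delta_n}{8n_0}},
$$
which implies the risk bound.

For the limit law, note that $\hat F$ maps $P_{\hat\theta,b}$ to $N(b,I_r)$. The conditional joint law of the $n_0$ codes $\hat F(X_i)$ is therefore within $Cn_0\Delta=o_P(1)$, in $h^2$, of the law of a sample from $N(b,I_r)$. Hence $n_0|\hat b-b|^2\xrightarrow{d}\chi_r^2$. We conclude by \eqref{eq::gauss} and the fact that $n_0h^2(P,P_{\hat\theta,b})=o_P(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm::lower}}

\begin{proof}
{\bf Part (a).}
Embed $\R^r$ as the first $r$ coordinates of $\R^d$. For $\max_j|b_j|\le1/(2r)$, take $G(z)=z+b$, $F(x)=x-b$ and
$$
g(x)=\frac1{2r}\sum_{j\le r}|x_j|-b^Tx+\frac{|b|^2}2-\log\Omega,\qquad \Omega=\E\exp\Big(\frac1{2r}\sum_{j\le r}|Z_j|\Big).
$$
By Jensen's inequality, $\Omega\le\E e^{|Z_1|/2}<2$. Thus $dP/dQ=e^{-g}\le2$. The function $g$ needs only $2r$ hidden units, and $Q$ does not depend on $b$. The problem reduces to estimating $N(b,I_r)$ from $n_0$ observations.

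Give $b$ the prior $N(0,n_0^{-1/2}I_r)$. The posterior is Gaussian with covariance $\sigma^2I_r$, where $\sigma^2=1/(n_0+\sqrt{n_0})$. Let $b,b'$ be independent draws from the posterior. By the Cauchy--Schwarz inequality, the posterior mean of $1-h^2$ for any estimate is at most
$$
\Big(\int\big(\E\sqrt{\phi(x-b)}\big)^2dx\Big)^{1/2}=\big(\E e^{-|b-b'|^2/8}\big)^{1/2}=(1+\sigma^2/2)^{-r/4}.
$$
The loss is at most $1$. Subtracting the prior mass outside the allowed cube, we get
$$
R(n_0,n_1)\ge1-(1+\sigma^2/2)^{-r/4}-2re^{-\sqrt{n_0}/(8r^2)}=(1+o(1))\frac r{8n_0}.
$$

{\bf Part (b): the targets.}
We give the construction for $r=d=1$. In general, it acts on the first coordinate and leaves the others unchanged. For a small absolute constant $c_0$, let
$$
\ell=c_0\min\left\{1/k,\ 1/n_0,\ (k^{4L-4}/n_1)^{1/5}\right\},\qquad \zeta=\ell^5k^{4-4L},
$$
and let $I_j=[2(j-1)\ell,2j\ell]\subset[0,1]$ for $j=1,\dots,k$. For $\omega\in\{0,1\}^k$, define
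$$
F_\omega(x)=x+\frac12\sum_j\omega_j\,\mathrm{dist}(x,\R\setminus I_j),\qquad G_\omega=F_\omega^{-1},\qquad p_\omega=\phi(F_\omega)\,\frac{dF_\omega}{dx}.
$$
Both maps are $2$-Lipschitz, and each needs one hidden layer with at most $3k+2r\le W$ units. Call $I_j$ active if $\omega_j=1$. The slope of $F_\omega$ is $a=3/2$ on the left half of an active interval and $a=1/2$ on its right half.

Let $\lambda_\omega=\log(\phi/p_\omega)$. It vanishes off the active intervals. On an active half-interval with slope $a$, and at relative position $t\in[0,1]$ within that half,
\begin{equation}
\lambda_\omega(x)=\tfrac12\left(F_\omega(x)^2-x^2\right)-\log a=\text{(affine)}-\tfrac12(a^2-1)\ell^2s(t),\qquad s(t)=t(1-t).
\label{eq::lambda}
\end{equation}
In particular, $-\log(3/2)\le\lambda_\omega\le C$.

{\bf Part (b): the odds.}
We approximate $\lambda_\omega$ by a network $\tilde g_\omega$. The affine part of \eqref{eq::lambda} jumps at the endpoints and the midpoint of each active $I_j$. Next to each of these points, replace it by a linear interpolation over an interval of length $\zeta$ inside $I_j$, so that it becomes continuous and vanishes at the endpoints of $I_j$. This requires at most $6k$ units in the first layer.

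For the quadratic part we use Yarotsky's squaring construction \cite{yarotsky} in its wide form \cite{lu}. Let $\tilde s$ be the piecewise linear interpolant of $s$ at the multiples of $k^{1-L}$. It is symmetric about $1/2$, it vanishes at $0$ and $1$, and $|s-\tilde s|\le k^{2-2L}/4$. Let $s_k$ be the interpolant at the multiples of $1/k$, and let $Y$ be the sawtooth function with $Y(i/k)=i\bmod2$. The identity $s=s_k+k^{-2}s\circ Y$ gives
$$
\tilde s=\sum_{i=0}^{L-2}k^{-2i}\,s_k\circ Y^{\circ i},
$$
with $\tilde s=0$ when $L=1$. Both $s_k$ and $Y$ are linear combinations of the $k$ units $(t-i/k)_+$, $0\le i<k$.

For each $a\in\{3/2,1/2\}$, let $t_a:\R\to[0,1]$ start at $0$, run linearly from $0$ to $1$ or from $1$ to $0$ on each active half-interval with slope $a$, and stay constant elsewhere. The first layer already has the knots needed to compute $t_a$. Add $-\frac12\sum_a(a^2-1)\ell^2\tilde s(t_a(x))$ to the continuous affine part, and call the result $\tilde g_\omega$. Each of the remaining $L-1$ layers uses $2k$ units for the two copies of $\tilde s$ and two units to carry the running sum. So $\tilde g_\omega$ is a network.

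By the symmetry of $\tilde s$,
$$
p_\omega e^{\tilde g_\omega}=\phi\exp\Big(\sum_j\omega_je_j\Big),
$$
where $e_j$ is supported on $I_j$ and does not depend on $\omega$. We have $|e_j|\le C$ everywhere, and $|e_j|\le\ell^2k^{2-2L}$ outside a set of length $3\zeta$. Hence $\int e_j^2\le C\zeta$, and $\Omega_\omega=\int p_\omega e^{\tilde g_\omega}=1+O(c_0)$. Set $g_\omega=\tilde g_\omega-\log\Omega_\omega$. For small $c_0$ we have $e^{-g_\omega}\le\frac32e^{\ell^2}\Omega_\omega\le2$, so (A1-3) hold.

{\bf Part (b): conclusion.}
Let $\omega$ and $\omega'$ differ in one coordinate. Then $h^2(P_\omega,P_{\omega'})\le C\ell$. The square roots of the unnormalized auxiliary densities are within $C\sqrt\zeta$ in $L^2$, and normalizing them increases this distance by at most a constant factor. Thus $h^2(Q_\omega,Q_{\omega'})\le C\zeta$. The squared Hellinger distance between the laws of the data is at most $C(n_0\ell+n_1\zeta)\le Cc_0$, so their total variation distance is at most $1/2$ for small $c_0$.

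On the right half of $I_j$, we have $p_\omega\le\phi/2$ if $\omega_j=1$, and $p_\omega=\phi$ otherwise. So (F4) applies with $\alpha=c\ell$. It gives $R\ge ck\ell$, which is the claim.

{\bf Part (c).}
Use the same construction with $\ell=c_0\min\{1/k,1/n_0\}$, but take $Q=N(0,1)$ for every $\omega$. The auxiliary sample is then uninformative. Without (A2), keep the targets $p_\omega$. Without (A1), take the target densities proportional to
$$
\phi e^{-\tilde g_\omega}=p_\omega\exp\Big(-\sum_j\omega_je_j\Big),
$$
whose normalizing constants are $1+O(c_0)$. In both cases, for small $c_0$, we have $dP/dQ\le2$, and neighboring targets are within $C\ell$ in $h^2$. On a subinterval of $I_j$ of length at least $\ell/2$, the target density is at most $0.6\phi$ if $\omega_j=1$ and at least $0.9\phi$ if $\omega_j=0$. Again (F4) gives the lower bound $ck\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm::np}}

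\begin{proof}
In this proof, constants depend on $d$ and $\kappa$, and $\mathrm{vol}$ denotes Lebesgue measure. Let $\psi=g-\hat g$, $q=pe^g$ and $\hat q=\tilde pe^{\hat g}$. As in the proof of Theorem~\ref{thm::main}, $D'(q,\hat q)\le\epsilon$ for a random $\epsilon\ge1/n_1$ with $\E\epsilon^2\le CV'\log n_1/n_1$. We first prove that
\begin{equation}
\inf_{a\ \mathrm{affine}}\|\psi-a\|^2\le C(m^4\epsilon^2)^{2/5}\log n_1 .
\label{eq::odds}
\end{equation}
This gives the first claim by Jensen's inequality. Since $|\psi|\le2\kappa$, we may assume that $m^4\epsilon^2\le1$. Put $w=(\epsilon^2/m)^{1/5}$. Then $w\le1$ and $\log(e/w)\le C\log n_1$.

{\bf Part 1: second differences at scale $w$.}
Let $|y|=w$ and $B=\{x\in\X_y:\square_y\psi(x)>s\}$. Since $q$ and $\hat q$ are bounded, every $E\in\mathcal B'$ satisfies $|\int_E(q-\hat q)|\le C\epsilon\sqrt{\mathrm{vol}(E)}$. Apply this to $E=(B+y')\cap\{\hat g\le s'\}$ for $y'\in\{-y,0,y\}$, and use the identities
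$$
e^{-\hat g}=\int_{-\kappa}^\infty e^{-s'}I\{\hat g\le s'\}\,ds',\qquad e^{-\hat g}(q-\hat q)=pe^\psi-\tilde p .
$$
We obtain
$$
\left|\int_B\square_y(pe^\psi-\tilde p)\right|\le C\epsilon\sqrt{\mathrm{vol}(B)}.
$$
By (P), $\square_y\tilde p$ and $\square_y\log p$ are $O(w^2)$. The function $\log p+\psi$ is bounded and Lipschitz, so expanding the exponential gives
$$
\square_y(pe^\psi)=pe^\psi\,\square_y\psi+O(w^2).
$$
Hence $(cs-Cw^2)\mathrm{vol}(B)\le C\epsilon\sqrt{\mathrm{vol}(B)}$. The same argument applies to the set where $\square_y\psi<-s$. For a suitable constant $C_1$, it follows that
$$
\mathrm{vol}\{|\square_y\psi|>s\}\le C\epsilon^2/s^2\qquad\text{for } s\ge C_1w^2 .
$$
On each line parallel to $y$, the function $\psi$ has fewer than $2m$ breakpoints, and $\square_y\psi$ vanishes at distance $w$ or more from all of them. Thus $\mathrm{vol}\{\square_y\psi\ne0\}\le Cmw$. Since $|\square_y\psi|\le8\kappa$, integrating over the levels $s$ gives
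$$
\|\square_y\psi\|^2_{L^2(\X_y)}\le Cmw^5+C\epsilon^2\log(e/w)\le C\epsilon^2\log n_1 .
$$

{\bf Part 2: all scales.}
For an integer $k\ge1$ and $x\in\X_{ky}$,
$$
\square_{ky}\psi(x)=\sum_{|i|<k}(k-|i|)\,\square_y\psi(x+iy).
$$
At most $4m$ terms are nonzero, because each breakpoint affects at most two of them. By the Cauchy--Schwarz inequality,
$$
\|\square_{ky}\psi\|^2_{L^2(\X_{ky})}\le8mk^3\|\square_y\psi\|^2_{L^2(\X_y)}.
$$
Now let $\bar y\ne0$ be any vector for which $\X_{\bar y}$ is not empty. Take $y=w\bar y/|\bar y|$ and $k=\lfloor|\bar y|/w\rfloor\le\sqrt d/w$. Then $\X_{\bar y}\subset\X_{ky}$ and $|\square_{\bar y}\psi-\square_{ky}\psi|\le Cw$. Therefore
$$
\|\square_{\bar y}\psi\|^2_{L^2(\X_{\bar y})}\le Cmw^{-3}\epsilon^2\log n_1+Cw^2\le C(m^4\epsilon^2)^{2/5}\log n_1 .
$$
Equation \eqref{eq::odds} follows from (F5).

{\bf Part 3: the weighted density estimator.}
Let $a$ be the $L^2$ projection of $\psi$ onto the affine functions. Its coefficients are bounded by a constant, and we choose $b_{\max}$ so that $b_*=-\nabla a$ always satisfies $|b_*|\le b_{\max}$.

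Given the first half of the auxiliary sample, the estimator in step 2 has, before clipping, mean $\Pi(pe^\psi)$, where $\Pi$ is the orthogonal projection used in that step. Its integrated variance is at most $Cn_1^{-4/(d+4)}$. Since $pe^a$ has bounded second derivatives,
$$
\|(I-\Pi)(pe^\psi)\|\le\|pe^\psi-pe^a\|+\|(I-\Pi)(pe^a)\|\le C\|\psi-a\|+Cn_1^{-2/(d+4)}.
$$
Clipping does not increase the distance to $pe^\psi$. Hence $\eta=\|\hat\pi-pe^a\|$ satisfies $\eta\le C$ and $\E\eta^2\le C(\rho^2+n_1^{-4/(d+4)})$. Multiplying by $e^{-a}$ and normalizing gives $\|\hat p_{b_*}-p\|\le C\eta$, and so $h(\hat p_{b_*},p)\le C\eta$.

{\bf Part 4: the final tilt.}
Let $\Psi(b)=\log\int\hat\pi(x)e^{b^Tx}dx$. On the ball $|b|\le b_{\max}$, the densities $\hat p_b$ are bounded above and below. So $cI\preceq\nabla^2\Psi\preceq CI$ there, and the third derivatives of $\Psi$ are bounded. Let $\mu$ and $\Sigma$ be the mean and covariance of $P$, and let $\mu+\xi$ be the mean of the target sample. By Part 3,
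$$
\nabla\Psi(b_*)=\mu+O(\eta),\qquad \nabla^2\Psi(b_*)=\Sigma+O(\eta).
$$
Let $\hat b$ be the maximizer in step 3 and put $t=\hat b-b_*$. First-order optimality over a convex set gives $t^T(\mu+\xi-\nabla\Psi(\hat b))\ge0$, so that
$$
t^T\big(\nabla\Psi(\hat b)-\nabla\Psi(b_*)\big)\le t^T\xi+C\eta|t| .
$$
Strong convexity first yields $|t|\le C(|\xi|+\eta)$. A Taylor expansion of the left side then yields $|\Sigma^{1/2}t|\le|\Sigma^{-1/2}\xi|+C(\eta+|\xi|^2)$. Moreover,
$$
h^2(\hat p_{\hat b},\hat p_{b_*})\le\frac{\Psi(\hat b)+\Psi(b_*)}2-\Psi\Big(\frac{\hat b+b_*}2\Big)\le\frac{t^T\Sigma t}8\big(1+C(\eta+|t|)\big).
$$
Combining these bounds with Part 3,
$$
h(P,\hat P)\le|\Sigma^{-1/2}\xi|/\sqrt8+C(\eta+|\xi|^2).
$$
Finally, $\E|\Sigma^{-1/2}\xi|^2=d/n_0$ and $\E|\xi|^4\le C/n_0^2$. Minkowski's inequality completes the proof.
\end{proof}

\end{document}
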